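# Offline Multi-task Transfer RL with Gaps in Source Coverage: The Exponent $2-2^{-m}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline representation transfer in low-rank MDPs of dimension $d$ when the source tasks explore only collectively. Each state-action pair may be missed by $m$ of the $K$ source datasets, and the target remains in the span of the sources after any $m$ of them are deleted. We show that, at a fixed horizon and with enough source data,
$$\widetilde\Theta\big((m+1)\,d^{\,2-2^{-m}}/\varepsilon^2\big)$$
well-explored target trajectories are necessary and sufficient to find an $\varepsilon$-optimal policy. One missing task per pair raises the cost from $d$ to $d^{3/2}$, and a second raises it to $d^{7/4}$.

The lower bound holds with unlimited source data, and its exponent is unchanged by any fixed amount of additional task redundancy. The upper bound does not need to know which task misses which pair. Its target sample size is polylogarithmic in $K$ and independent of the representation class.

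## 1 Introduction

Pre-training is meant to make a new task cheap. In low-rank MDPs this has a precise form: once a shared representation of dimension $d$ is learnt from source tasks, each Bellman backup in the target is a regression with $d$ parameters. Most guarantees of this kind ask every source task to cover the relevant states and actions. Offline datasets rarely oblige, since each was collected for its own purpose and has its own gaps.

Bose, Du and Fazel (2024) proposed that the gaps of a few tasks can be offset by the exploration of the others. They bound the error of the learnt representation at a state-action pair through an effective occupancy density. That density is, however, the minimum of $K$ per-task neighborhood densities (their Algorithm 1). The harmonic mean in their Corollary 1 is within a factor $K$ of the minimum. A single task with no data near a pair therefore spoils the bound there, even if the target can be expressed without that task.

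This suggests the following question:

*If each state-action pair is missed by a few source tasks, and the remaining tasks still span the target, is transfer as cheap as under full coverage?*

It is not. With at most $m$ missing tasks per pair, the dimension $d$ is replaced, up to logarithms, by
$$d_{\rm eff}=(m+1)\,d^{\,2-2^{-m}}.$$

| Missing tasks $m$ | $0$ | $1$ | $2$ | $3$ | $\ge\log_2\log_2 d$ |
|---|---|---|---|---|---|
| Order of $d_{\rm eff}$ | $d$ | $d^{3/2}$ | $d^{7/4}$ | $d^{15/8}$ | $md^2$ |

Our contributions are as follows.

1. We prove that every learner needs $\widetilde\Omega(d_{\rm eff}/\varepsilon^2)$ target trajectories (cf. Theorem 3). For $m\ge1$ the hard instances satisfy Assumptions 1–3 of Bose et al. The bound also holds with online access to the target.
2. We prove a matching upper bound for all $m$ (cf. Theorem 2). The main step shows that the value backups left undetermined by the source data have metric entropy $\widetilde O(d_{\rm eff})$ (cf. Theorem 1).
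3. We show that the exponent is the same if the span survives any fixed number $m'\ge m$ of deletions (cf. Theorem 4).
4. We deduce that the minimum over tasks in the bound of Bose et al. cannot be improved even to the second smallest value (cf. Corollary 2).

### 1.1 Related Work

**Transfer in Low-rank MDPs:** Cheng et al. (2022) and Ishfaq et al. (2024) assume that every source task reaches every state. Agarwal et al. (2023) introduce the pointwise linear span and obtain common coverage from a generative model. They also show that transfer through a learnt feature map can fail with only online access to the sources. That is the closest earlier negative result, and it does not determine how much target data repairs the failure. Sam et al. (2024) prove lower bounds on the *source* sample size in terms of the span coefficients. To our knowledge, no superlinear lower bound in $d$ was known for the setting studied here.

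**Supervised Transfer and Missing Data:** Du et al. (2021) and Zhang et al. (2024) obtain a target cost linear in $d$, under coverage conditions in which the covering tasks do not vary with the input. Hazan et al. (2015) study linear prediction from low-rank vectors with missing coordinates. Their regularity condition is a close relative of our Assumption 2. Here a missing task erases a whole block of coordinates, and the trade-off between large and small blocks produces the exponent.

## 2 Preliminaries

All tasks are episodic MDPs with horizon $H$, a countable state space $\mathcal S$ and a finite action space $\mathcal A$. The rewards $r_h\in[0,1]$ and the initial distribution are known. We write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$ and $(Pg)(x)=\sum_{s'}P(s'|x)g(s')$. The target has kernels $P^*_h$, and source $i\in[K]$ has kernels $P_{i,h}$. A target policy is judged by
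$$\mathrm{SubOpt}(\pi)=\mathbb E_{s_1}\big[V_1^{*}(s_1)-V_1^{\pi}(s_1)\big].$$
The letters $C$ and $c_0$ denote positive absolute constants.

**Assumption 1** (Common Representation). There are maps $\phi_h:\mathcal X\to\mathbb R^d$ and $\mu^*_h,\mu_{i,h}:\mathcal S\to\mathbb R^d$ such that
$$P_h^*(s'|x)=\phi_h(x)^\top\mu^*_h(s'),\qquad P_{i,h}(s'|x)=\phi_h(x)^\top\mu_{i,h}(s').$$
The learner knows finite classes $\Phi\ni\phi_h$ and $\Upsilon\ni\mu_{i,h}$. Their members satisfy $\|\phi(x)\|_2\le1$ and $\|\sum_{s'}g(s')\mu(s')\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

Bose et al., following Agarwal et al. (2023), relate the tasks through the *pointwise linear span*
$$\mu_h^*(s')=\sum_{i}\alpha_{i,h}(s')\,\mu_{i,h}(s'),\qquad |\alpha_{i,h}(s')|\le\alpha_{\max}.\tag{1}$$
It gives $P^*_hg=\sum_iP_{i,h}(\alpha_{i,h}g)$, so every target backup is a sum of source backups. We ask that this conclusion survive the deletion of tasks. Fix $0\le m<K$ and $\alpha\ge1$.

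**Definition 2.1** (Recoverability). A function $f:\mathcal X\to[0,1]$ is *recoverable* from kernels $P_1,\dots,P_K$ if, for every $F\subset[K]$ of size $m$, there are $g_i:\mathcal S\to[-\alpha,\alpha]$ with $f=\sum_{i\notin F}P_ig_i$.

**Assumption 2** (Redundant Span). For all $h<H$ and $g:\mathcal S\to[0,1]$, the function $P_h^*g$ is recoverable from $P_{1,h},\dots,P_{K,h}$.

This holds in particular when (1) holds for every set of $K-m$ sources. Some redundancy is needed, since otherwise the $m$ tasks without data could be the only ones related to the target.

The learner receives $N_S$ i.i.d. trajectories from each source and $n$ from the target, all independent. Let $\rho_{i,h}$ and $\rho_h$ be the laws of $(s_h,a_h)$ in these datasets.

**Assumption 3** (Collective Coverage). Say that task $i$ *misses* $x$ at step $h$ if $\rho_h(x)>C_S\,\rho_{i,h}(x)$. For every $h<H$, each $x$ is missed by at most $m$ tasks.

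**Assumption 4** (Well Explored Target). Under every target policy, $\Pr[(s_h,a_h)=x]\le C_T\,\rho_h(x)$ for all $x$ and $h<H$.

We measure coverage by density ratios, whereas Bose et al. use neighborhoods in feature space and allow partial target coverage. Our upper bound is therefore not directly comparable with theirs.

## 3 Representation Learning

Under Assumption 3 the source data need not identify the representation. In this section we measure the ambiguity that remains. We fix a step $h<H$ and omit it where possible.

### 3.1 Models Consistent with the Source Data

Let $\Theta$ be the set of tuples $\theta=(\phi,\mu_{1},\dots,\mu_K)\in\Phi\times\Upsilon^K$ for which every $P_i^\theta=\phi^\top\mu_i$ is a transition kernel. Let $\mathcal L(\theta)$ be the log-likelihood of all source transitions at step $h$, and let $\hat\theta=(\hat\phi,\hat\mu_1,\dots,\hat\mu_K)$ maximize it. Define
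$$\beta=\log\big(4H|\Phi||\Upsilon|^K/\delta\big),\qquad \widehat\Theta_h=\{\theta:\mathcal L(\theta)\ge\mathcal L(\hat\theta)-\beta\}.$$
The following guarantee is standard (cf. Agarwal et al., 2020).

**Lemma 1.** With probability at least $1-\delta/2$, for all $h<H$, the set $\widehat\Theta_h$ contains the true source model and each $\theta\in\widehat\Theta_h$ satisfies
$$\sum_i\mathbb E_{x\sim\rho_{i,h}}\|P_i^\theta(\cdot|x)-P_{i,h}(\cdot|x)\|_1^2\le 12\beta/N_S .$$

### 3.2 Counting the Possible Backups

A *candidate* is a pair $(\theta,f)$ with $\theta\in\Theta$ and $f$ recoverable from $P_1^\theta,\dots,P_K^\theta$. For $|F|=m$ put
$$\Delta_i(x)=P^\theta_i(\cdot|x)-P_i^{\hat\theta}(\cdot|x),\qquad e_\theta(x,F)=\sum_{i\notin F}\|\Delta_i(x)\|_1 .$$
Lemma 1 controls $e_\theta(x,F)$ on average when $F$ contains the tasks that miss $x$.

**Theorem 1** (Entropy of the Candidates). Let $\gamma\in(0,1]$ and $L=400\,\alpha Kd^2\sqrt{m+1}$. For any $\hat\theta\in\Theta$, the candidates can be partitioned into $M$ cells, with
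$$\log M\le C\,d_{\rm eff}\log^3(2dK/\gamma),$$
so that any two candidates $(\theta,f)$ and $(\theta',f')$ in one cell satisfy
$$|f(x)-f'(x)|\le L\big(e_\theta(x,F)+e_{\theta'}(x,F)+2\gamma\big)\quad\text{for all }x\text{ and all }|F|=m.\tag{2}$$

*Proof Sketch:* The deviations $\Delta_i(x)$ are linear in $(\phi(x),\hat\phi(x))$, so they are spanned by their values at $2d$ points. At each of these points only $m$ tasks are free to deviate. Hence task $i$ deviates in essentially $r_i$ directions, where $\sum_ir_i=2dm$.

The vectors $(\hat\phi(x),\Delta(x),f(x))$ then form an approximate linear code of length $O((m+1)d)$. Predicting $f(x)$ is erasure decoding, so it suffices to record enough parity checks to decode. A few random checks handle all erasures of small blocks at once. Large blocks are rare, so they can be enumerated. For $m=1$, a threshold $r$ between small and large costs $rd+(d/r)d$ numbers, which is of order $d^{3/2}$ at $r=\sqrt d$. In general we use $m$ thresholds, obtained by repeated squaring.

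## 4 Representation Transfer in the Target Task

We keep one function per cell and run fitted Q-iteration (Munos and Szepesvári, 2008). The procedure uses $m$ and $\alpha$, but no information about which task misses which pair. We make no claim of computational efficiency.

> **Algorithm 1: Transfer under Collective Coverage**
>
> 1. Set $\gamma=1/(L\sqrt n)$. For each $h<H$, compute $\widehat\Theta_h$ and the partition of Theorem 1.
> 2. From each cell that contains a candidate $(\theta,f)$ with $\theta\in\widehat\Theta_h$, choose one such candidate. Let $\mathcal G_h$ be the set of chosen functions $f$.
> 3. Set $\widehat Q_H=r_H$, and write $\widehat V_h=\max_a\widehat Q_h(\cdot,a)$. For $h=H-1,\dots,1$, use the target data to compute
> $$\hat f_h\in\arg\min_{f\in\mathcal G_h}\sum_{\tau=1}^n\big(f(x_h^\tau)-\widehat V_{h+1}(s^\tau_{h+1})/H\big)^2,\qquad \widehat Q_h=\min\{r_h+H\hat f_h,\;H-h+1\}.$$
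> 4. Return the greedy policy $\hat\pi$.

**Theorem 2.** Under Assumptions 1–4, with probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\le CH^2\sqrt{C_T}\Bigg[\underbrace{\sqrt{\frac{d_{\rm eff}\log^3(2\alpha dKn)+\log(2H/\delta)}{n}}}_{\text{target term}}+\underbrace{L\sqrt{\frac{KC_S\beta}{N_S}}}_{\text{source term}}\Bigg].$$

The classes $\Phi$ and $\Upsilon$ enter only the source term, which decays at the parametric rate. The next section shows that more source data cannot reduce $d_{\rm eff}$ in the target term.

## 5 Lower Bounds

Fix $\varepsilon\in(0,1/2]$ and $C_T\ge6$. All our hard families have the following form.

- The initial state is uniform on a finite set $Y$, and the instances are indexed by $\sigma\in\{\pm1\}^Y$.
- The actions are $-1,0,1$. The first target transition produces a random sign with mean $\varepsilon a_1\sigma(s_1)$. This sign and $s_1$ determine all later states. The return is $H-1$ if the sign is $+$, and $0$ otherwise.
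- At step 1 the target's behavior policy plays each of $\pm1$ with probability $1/C_T$. Afterwards it plays uniformly.
- Source $i$ uses the same behavior policy, except that at step 1 it plays $0$ on a set $Y_i\subset Y$.

The aim is to make $Y$ as large as possible while the law of the source data does not depend on $\sigma$.

### 5.1 One Missing Task

The first case is short, and it satisfies the strong form of redundancy.

**Proposition 1.** Let $H=2$, $d\ge5$ and $q=\lfloor\sqrt{d/5}\rfloor$. There is a family satisfying Assumptions 1–4 with $m=C_S=1$ and $\alpha=2q$, in which (1) holds with $\alpha_{\max}\le2q$ after any one source is deleted. For any $N_S$ and any $n\le C_Tq^3/(16\varepsilon^2)$, every learner has expected suboptimality at least $\varepsilon/4$ on some instance.

*Proof.* Let $Y=[q^2]\times[q]$, with states $(j_0,j_1)$. The next states are $(t,\pm)$ for $t\in[q]$, together with a sink that receives all remaining probability. Put $p_{t,\pm}(j_0,a)=\frac12(1\pm\varepsilon a\,\sigma(j_0,t))$. There is one source for each $j\in[q]$ and one for each $y\in[q^2]\times\mathcal A$. The probabilities of moving to $(t,\pm)$ are
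$$P^*=\mathbf 1[j_1=t]\,p_{t,\pm},\qquad P_j=\tfrac1q\mathbf 1[j_1=j]\,p_{t,\pm},\qquad P_y=\tfrac1{2q}\mathbf 1[(j_0,a)=y].$$
These functions of $x$, with the constants, span at most $2q^2+3q^2\le d$ dimensions. At the next state $(t,\pm)$ we have
$$P^*=qP_t=2q\sum_y p_{t,\pm}(y)P_y-q\sum_{j\ne t}P_j .$$
The two expressions use disjoint sets of tasks, so one of them survives any single deletion.

Take $Y_j=\{j_1=j\}$ and $Y_y=\emptyset$. Each pair is missed by at most one task. Since $p_{t,\pm}(j_0,0)=1/2$, the source data do not depend on $\sigma$. Lemmas 3 and 4 of Appendix D, with $|Y|=q^3$, finish the proof. ∎

### 5.2 Any Number of Missing Tasks

**Theorem 3** (Lower Bound). Let $m\ge0$, $d\ge16$, $K\ge m+d$ and $H\ge2$. There is a family satisfying Assumptions 1–4, with $C_S=2$ and $\alpha=2+2\varepsilon(m+2)d$, that has the following property. For any $N_S$ and any
$$n\le \frac{c_0}{\min\{4^m,\log^2d\}}\cdot\frac{C_T\,d_{\rm eff}}{\varepsilon^2},$$
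every learner has expected suboptimality at least $H\varepsilon/8$ on some instance. If $m\ge1$, the instances also satisfy (1) with $\alpha_{\max}\le\alpha$. For learners that collect the target trajectories online, the bound holds with $C_T$ replaced by $2$.

*Proof Sketch:* A state has coordinates $(j_0,j_1,\dots,j_k)$ with $j_b\in[q_b]$, and task $(b,j)$ misses the states with $j_b=j$. Suppose tasks $(1,i_1),\dots,(k,i_k)$ are deleted. Replace $j_1,\dots,j_k$ by $i_1,\dots,i_k$ inside $\sigma$, one at a time. The $b$-th change vanishes when $j_b=i_b$, so the surviving tasks $(b,j)$ can store it in the regions that they miss. What remains depends only on $j_0$.

Storing the $b$-th change for all possible deletions costs $q_1\cdots q_{b-1}q_b^2$ dimensions. We can therefore take $q_b\approx d^{2^{-b}}$ and about $d$ values of $j_0$, which gives $d^{2-2^{-k}}$ states. A secret-sharing step then multiplies the number of states by $m-k+1$.

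**Corollary 1** (Minimax Target Sample Size). Fix $H\ge2$. Let $d\ge16$, $K\ge m+d$, $C_S\ge2$, $C_T\ge6$, $\varepsilon\le1/16$ and $\alpha\ge2+16\varepsilon(m+2)d$. With unlimited source data, the worst-case number of target trajectories needed for expected suboptimality $\varepsilon$ is
$$\widetilde\Theta\big(C_T\,(m+1)\,d^{\,2-2^{-m}}/\varepsilon^2\big),$$
where $\widetilde\Theta$ hides powers of $\log(\alpha dKC_T/\varepsilon)$.

This follows from Theorem 2 with $\delta=\varepsilon/(2H)$ and from Theorem 3 applied to $8\varepsilon$. For small $\varepsilon$, the value $\alpha=3$ suffices.

One might suspect that the exponent arises only because the deletions use up all the redundancy. The next result rules this out.

**Theorem 4** (Extra Redundancy). Fix $1\le m\le m'$, let $d$ be large enough in terms of $m'$, and let $K\ge m'+d$. There is a family satisfying (1) and Assumptions 1–4, with $m$ in Assumption 3, $m'$ in Assumption 2, $C_S=2$ and $\alpha=2+2\varepsilon(2d)^{m'+1}$. For any $N_S$, expected suboptimality below $H\varepsilon/8$ on all its instances requires $n=\Omega_{m'}(C_Td^{2-2^{-m}}/\varepsilon^2)$.

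Finally we return to methods that fix one representation before seeing the target.

**Corollary 2.** Take the family of Theorem 3 with $m=1$, $\varepsilon=1/2$ and $C_T=6$. Let $\psi:\mathcal X\to\mathbb R^{d'}$ be computed from the source data in any way, with $d'+1\le c_0d^{3/2}$. For every $N_S$, some instance has
$$\mathbb E\,\inf_{\mu'}\ \mathbb E_{x\sim\rho_1}\big\|\psi(x)^\top\mu'(\cdot)-P_1^*(\cdot|x)\big\|_1^2\ge 1/192 .$$

In this family, each pair in the support of $\rho_1$ is visited with fixed positive probability by all tasks but at most one. A version of Theorem 1 of Bose et al. using the second smallest density would therefore tend to zero with $N_S$. Corollary 2 excludes this for large $d$, for any estimator, and even under Assumption 2.

## 6 Conclusion

Collective exploration can remove the complexity of the representation class from the target sample size, but it cannot recover the cost of a known representation. With $m$ missing tasks per state-action pair, the optimal dependence on dimension is $(m+1)d^{2-2^{-m}}$ up to logarithms.

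**Future Work.** Our sample bounds differ by a factor $H^2$, and we have not optimized the source term. If Assumption 2 is strengthened so that (1) itself survives every deletion, Proposition 1 shows that $3/2$ is still the exponent for $m=1$. We do not know the exponent for $m\ge2$ in that model. Partial target coverage and efficient computation are also open.

## References

- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
- A. Agarwal, Y. Song, W. Sun, K. Wang, M. Wang, X. Zhang. Provable benefits of representational transfer in reinforcement learning. COLT, 2023.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- A. Bose, S. S. Du, M. Fazel. Offline multi-task transfer RL with representational penalization. arXiv:2402.12570, 2024.
- Y. Cheng, S. Feng, J. Yang, H. Zhang, Y. Liang. Provable benefit of multitask representation learning in reinforcement learning. NeurIPS, 2022.
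- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
- S. S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.
- E. Hazan, R. Livni, Y. Mansour. Classification with low rank and missing data. ICML, 2015.
- H. Ishfaq, T. Nguyen-Tang, S. Feng, R. Arora, M. Wang, M. Yin, D. Precup. Offline multitask representation learning for reinforcement learning. NeurIPS, 2024.
- F. John. Extremum problems with inequalities as subsidiary conditions. Courant Anniversary Volume, 1948.
- R. Munos, C. Szepesvári. Finite-time bounds for fitted value iteration. JMLR, 2008.
- T. Sam, Y. Chen, C. L. Yu. The limits of transfer reinforcement learning with latent low-rank structure. NeurIPS, 2024.
- A. Shamir. How to share a secret. CACM, 1979.
- T. Xie, N. Jiang. Q\* approximation schemes for batch reinforcement learning: A theoretical comparison. UAI, 2020.
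- T. T. Zhang, B. D. Lee, I. Ziemann, G. J. Pappas, N. Matni. Guarantees for nonlinear representation learning: Non-identical covariates, dependent data, fewer samples. arXiv:2410.11227, 2024.

## A Proof of the MLE Guarantee

Let $\theta^*$ be the true source model at step $h$, and let $Z_\theta=\mathcal L(\theta)-\mathcal L(\theta^*)$. Let $R_\theta$ be the left side of the inequality in Lemma 1.

We have $\mathbb Ee^{Z_\theta}\le1$. Any two distributions satisfy $\sum\sqrt{pq}\le1-\frac18\|p-q\|_1^2$, so independence gives $\mathbb Ee^{Z_\theta/2}\le e^{-N_SR_\theta/8}$. By Markov's inequality and a union bound, with probability at least $1-2H|\Theta|e^{-\beta}\ge1-\delta/2$, all $h$ and $\theta$ satisfy
$$Z_\theta\le\beta,\qquad Z_\theta/2+N_SR_\theta/8\le\beta .$$
The first inequality gives $\theta^*\in\widehat\Theta_h$. Every $\theta\in\widehat\Theta_h$ has $Z_\theta\ge-\beta$, so the second gives $R_\theta\le12\beta/N_S$. ∎

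## B Proof of Theorem 1

### B.1 Three Standard Tools

Matrix norms are operator norms.

**Barycentric spanners** (Awerbuch and Kleinberg, 2008). A bounded nonempty subset of $\mathbb R^k$ contains $k$ points, possibly repeated, such that every element is a linear combination of them with coefficients in $[-2,2]$. To see this, choose from the set a basis of its span whose absolute determinant is at least half the supremum, and apply Cramer's rule.

**John's theorem** (John, 1948). A normed space $E$ of dimension at most $r$ admits a linear map $\Xi:E\to\mathbb R^r$ with $\|\Xi v\|_2\le\|v\|\le\sqrt r\|\Xi v\|_2$.

**Subspace embeddings.** Given at most $M_0$ subspaces of $\mathbb R^p$ of dimension at most $k$, put $u=\sqrt{2\log(M_0+2)}$ and $N=\lceil4(\sqrt k+u)^2\rceil$. There is an $N\times p$ matrix $G$ with $\|G\|\le4\sqrt p$ and $\|Gy\|_2\ge\|y\|_2$ on each subspace.

For the last fact, take a standard Gaussian $N\times p$ matrix. Its norm exceeds $\sqrt N+\sqrt p+u$ with probability at most $e^{-u^2/2}$. Its least singular value on a given subspace falls below $\sqrt N-\sqrt k-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). A union bound leaves positive probability that none of these events occurs. Multiply such a matrix by $2/\sqrt N$.

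### B.2 Coordinates for One Candidate

Fix a candidate $(\theta,f)$ with feature map $\phi$, and let $w(x)=\gamma+\min_Fe_\theta(x,F)$. Choose $x_1,\dots,x_{2d}$ that give a barycentric spanner of the bounded set $\{(\phi(x),\hat\phi(x))/w(x):x\in\mathcal X\}$. For $\lambda\in\mathbb R^{2d}$ and a function $\xi$ on $\mathcal X$, write
$$\xi[\lambda]=\sum_{k}\lambda_k\,\xi(x_k)/w(x_k).$$
Each $x$ has a vector $\lambda^x$ with $\|\lambda^x\|_\infty\le2w(x)$ such that $\xi(x)=\xi[\lambda^x]$ for every $\xi$ that is linear in $(\phi,\hat\phi)$. This applies to $\hat\phi$, $f$ and $\Delta_i$.

Let $F_k$ attain the minimum in $w(x_k)$, and let $r_i=|\{k:i\in F_k\}|$. Then $\sum_ir_i=2dm$. Define
$$\widetilde\Delta_i[\lambda]=\sum_{k:\,i\in F_k}\lambda_k\,\Delta_i(x_k)/w(x_k).$$
Since $e_\theta(x_k,F_k)\le w(x_k)$,
$$\sum_i\big\|\Delta_i[\lambda]-\widetilde\Delta_i[\lambda]\big\|_1\le\|\lambda\|_1.\tag{3}$$

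The vectors $\widetilde\Delta_i[\lambda]$ lie in a subspace of $\ell_1(\mathcal S)$ of dimension at most $r_i$. Let $\Xi_i$ be its map from John's theorem, and put $b_i[\lambda]=\Xi_i\widetilde\Delta_i[\lambda]\in\mathbb R^{r_i}$. With $p=d+2dm+1\le2(m+1)d$, define the $p\times2d$ matrix $A$ by
$$A\lambda=\big(\hat\phi[\lambda],\,b_1[\lambda],\dots,b_K[\lambda],\,f[\lambda]\big).$$
Its entries are at most $2/\gamma$ in absolute value. Let $S=(I+AA^\top)^{-1/2}$, so that $\|S\|\le1$. The ridge regression identity gives
$$\|v\|_A:=\|Sv\|_2=\min_\lambda\big(\|\lambda\|_2^2+\|v-A\lambda\|_2^2\big)^{1/2}.$$
In particular,
$$\|v\|_2\le(1+\|A\|)\|v\|_A\le(4p/\gamma)\|v\|_A.\tag{4}$$

For $|F|=m$, let $W_F\subset\mathbb R^p$ consist of the vectors $(0,b_1,\dots,b_K,t)$ with $b_i=0$ for $i\notin F$. Also let
$$v(x,F)=\big(\hat\phi(x),\ (\mathbf 1[i\in F]\,b_i[\lambda^x])_{i\in[K]},\ f(x)\big).$$

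**Lemma 2.** Put $\kappa=6\alpha K\sqrt d$.

1. For all $x$ and $F$, $\|v(x,F)\|_A\le8d\,(e_\theta(x,F)+\gamma)$.
2. Every $y\in W_F$ with last coordinate $t$ satisfies $|t|\le\kappa\|y\|_A$.

*Proof.* For part 1, put $\bar e=e_\theta(x,F)+\gamma\ge w(x)$. Then $\|\lambda^x\|_2\le3\sqrt d\,\bar e$ and $\|\lambda^x\|_1\le4d\bar e$. By (3),
$$\|v(x,F)-A\lambda^x\|_2\le\sum_{i\notin F}\|\widetilde\Delta_i[\lambda^x]\|_1\le e_\theta(x,F)+\|\lambda^x\|_1\le5d\bar e .$$
Taking $\lambda=\lambda^x$ in the formula for $\|\cdot\|_A$ proves the claim.

For part 2, let $\eta=\|y\|_A$, and let $\lambda$ attain the minimum. Then
$$\|\lambda\|_2\le\eta,\qquad\|\hat\phi[\lambda]\|_2\le\eta,\qquad\sum_{i\notin F}\|b_i[\lambda]\|_2^2\le\eta^2,\qquad|t-f[\lambda]|\le\eta .$$
Recoverability gives $|f[\lambda]|\le\alpha\sum_{i\notin F}\|P_i^\theta[\lambda]\|_1$, and $P_i^\theta[\lambda]=\hat\phi[\lambda]^\top\hat\mu_i+\Delta_i[\lambda]$. The normalization in Assumption 1 gives $\|z^\top\hat\mu_i\|_1\le2\sqrt d\|z\|_2$ for all $z$. Using (3) and Cauchy–Schwarz,
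$$|f[\lambda]|\le\alpha\Big(2K\sqrt d\,\eta+\sum_{i\notin F}\sqrt{r_i}\,\|b_i[\lambda]\|_2+\|\lambda\|_1\Big)\le\alpha\big(2K\sqrt d+\sqrt{2dm}+\sqrt{2d}\big)\eta .$$
This is at most $5\alpha K\sqrt d\,\eta$, so $|t|\le\kappa\eta$. ∎

We now assign a label to each candidate. The cells are the sets of candidates with equal labels. Every label includes $(r_1,\dots,r_K)$, which takes at most $K^{2dm}$ values. Candidates in one cell therefore share the block structure of $\mathbb R^p$.

Fix two such candidates, and fix $x$ and $F$. Primes denote the objects of the second candidate. Write $v=v(x,F)$ and $\bar e=e_\theta(x,F)+\gamma$. Then
$$v-v'\in W_F,\quad\text{and its last coordinate is } f(x)-f'(x).\tag{5}$$
The maps $\Xi_i$ and $\Xi'_i$ may be unrelated. This is harmless, because part 2 of Lemma 2 holds on all of $W_F$.

### B.3 The Case $2^m\ge\log_2d$

Let the label also record, for each entry of $A$, which interval of a grid of mesh $1/(2p)$ contains it. There are $2dp\le4(m+1)d^2$ entries, and $d^2\le2d^{2-2^{-m}}$ in this case. So $\log M$ obeys the stated bound.

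Within a cell, $\|A-A'\|\le1$. The minimum formula then gives $\|v'\|_A\le3\|v'\|_{A'}$. By (5) and Lemma 2,
$$|f(x)-f'(x)|\le\kappa\big(\|v\|_A+3\|v'\|_{A'}\big)\le24\kappa d(\bar e+\bar e'),$$
which implies (2).

### B.4 The Case $2^m<\log_2d$

**Cores.** Renumber the tasks so that $r_1\ge\dots\ge r_K$, breaking ties by the original index. Then $r_i\le2dm/i$. Set
$$t_l=d^{\,2^{\,l-1-m}}\qquad(l=1,\dots,m+1).$$
These thresholds satisfy $t_{m+1}=d$ and $t_1\cdots t_l=t_{l+1}/t_1$.

For $F=\{i_1<\dots<i_m\}$, let $l\in\{0,\dots,m\}$ be the largest index such that $i_j\le t_j$ for all $j\le l$. Call $J=\{i_1,\dots,i_l\}$ the *core* of $F$. There are at most $t_{l+1}/t_1$ cores of size $l$. Every $i\in F\setminus J$ exceeds $t_{l+1}$, so
$$1+\sum_{i\in F\setminus J}r_i\le k_l:=1+2m^2d/t_{l+1}.\tag{6}$$

**Parity checks.** Fix a core $J$ of size $l$. Let $U_J\subset\mathbb R^p$ be the coordinate subspace of the blocks $b_i$ with $i\in J$. Let $\Pi_J$ be the orthogonal projection onto $(SU_J)^\perp$. Suppose $F$ has core $J$, and $y\in W_F$ has last coordinate $t$. Lemma 2 gives
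$$\|\Pi_JSy\|_2=\min_{u\in U_J}\|y+u\|_A\ge|t|/\kappa,$$
since $y+u$ lies in $W_F$ and has the same last coordinate.

By (6), the subspace $\Pi_JSW_F$ has dimension at most $k_l$. There are at most $K^m$ sets $F$ with core $J$. Let $G_J$ be a subspace embedding for all these subspaces, and put $T_J=G_J\Pi_JS$. Then
$$\|T_Jy\|_2\le4\sqrt p\,\|y\|_A\ \text{ on }\mathbb R^p,\qquad |t|\le\kappa\|T_Jy\|_2\ \text{ on each such }W_F.\tag{7}$$
As $t_{l+1}\le d$, the matrix $T_J$ has $N_l\le C(m+1)^2\log(2K)\,d/t_{l+1}$ rows.

**The label.** For every core $J$, record the entries of $T_J$ on a grid of mesh $\gamma/(4p\sqrt{N_lp})$. The total number of entries is at most
$$\sum_{l=0}^m\frac{t_{l+1}}{t_1}\,N_l\,p\le C(m+1)^4\log(2K)\,\frac{d^2}{t_1}=C(m+1)^3\log(2K)\,d_{\rm eff}.$$
Each entry is bounded by $4\sqrt p$, so it takes $O(\log(2dK/\gamma))$ bits. Moreover $(m+1)^3=O(2^m)=O(\log d)$. So $\log M$ obeys the stated bound.

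Within a cell, $\|T_J-T_J'\|\le\gamma/(4p)$. By (4) and (7), $\|T_Jv'\|_2\le(4\sqrt p+1)\|v'\|_{A'}$. Take $J$ to be the core of $F$. Then (5), (7) and Lemma 2 give
$$|f(x)-f'(x)|\le\kappa\big(\|T_Jv\|_2+\|T_Jv'\|_2\big)\le40\kappa d\sqrt p\,(\bar e+\bar e')\le L(\bar e+\bar e').$$
This is (2). ∎

## C Proof of Theorem 2

Condition on source data for which Lemma 1 holds. Write $\|\cdot\|_h$ for the norm of $L^2(\rho_h)$.

**Approximation.** Let $F(x)$ be a set of size $m$ that contains the tasks missing $x$. For $\theta\in\widehat\Theta_h$, Assumption 3 and Lemma 1, applied to both $\theta$ and $\hat\theta$, give
$$\mathbb E_{\rho_h}e_\theta(x,F(x))^2\le KC_S\sum_i\mathbb E_{\rho_{i,h}}\|\Delta_i(x)\|_1^2\le48KC_S\beta/N_S .$$
For any $g:\mathcal S\to[0,1]$, the true source model and $P^*_hg$ form a candidate. Its cell has a representative $f\in\mathcal G_h$. By (2),
$$\|f-P_h^*g\|_h\le\eta:=2L\sqrt{48KC_S\beta/N_S}+2/\sqrt n .$$

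**Estimation.** Fix $g$ and $f\in\mathcal G_h$, and let $Z=(f(x)-g(s'))^2-(P^*_hg(x)-g(s'))^2$ on a target transition. Then $|Z|\le1$, $\mathbb EZ=\|f-P_h^*g\|_h^2$ and $\mathbb EZ^2\le4\mathbb EZ$.

Let $M$ bound the number of cells at every step. The function $\widehat V_{h+1}/H$ ranges over a fixed set of at most $M$ functions $g$. Put $\iota=\log(4HM^2/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, the empirical mean of every such $Z$ is within $\frac12\mathbb EZ+C\iota/n$ of $\mathbb EZ$. Since $\hat f_h$ minimizes the empirical mean,
$$\|\hat f_h-P^*_h\widehat V_{h+1}/H\|_h^2\le3\eta^2+C\iota/n .$$

**Planning.** Let $\zeta_h=\widehat Q_h-r_h-P^*_h\widehat V_{h+1}$ for $h<H$. Clipping does not increase the error, so $|\zeta_h|\le|H\hat f_h-P^*_h\widehat V_{h+1}|$. As in Xie and Jiang (2020), telescoping gives
$$\mathbb E\big[\widehat V_1(s_1)-V^\pi_1(s_1)\big]\ge\sum_{h<H}\mathbb E_\pi\zeta_h$$
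for every policy $\pi$, with equality for $\hat\pi$. By Assumption 4,
$$\mathrm{SubOpt}(\hat\pi)\le\sum_{h<H}\big(\mathbb E_{\hat\pi}\zeta_h-\mathbb E_{\pi^*}\zeta_h\big)\le2\sqrt{C_T}\sum_{h<H}\|\zeta_h\|_h .$$
Substituting the estimation bound and Theorem 1 completes the proof. ∎

## D Proofs of the Lower Bounds

### D.1 Two Auxiliary Lemmas

States that cannot occur at step 1 are given the step-1 transitions of one fixed state of $Y$. This preserves all ranks and linear relations.

**Lemma 3.** Suppose the functions $x\mapsto P(s'|x)$, over all $K+1$ tasks and all $s'$, span at most $d$ dimensions. Then the kernels have a common factorization with the normalization of Assumption 1. Every linear relation among these functions also holds among the corresponding vectors $\mu(s')$.

*Proof.* Let $R(x)$ be the tuple of the $K+1$ next-state distributions at $x$. The span $E$ of these tuples has dimension at most $d$. Give it the maximum of the $K+1$ norms $\|\cdot\|_1$, and take $\Xi$ from John's theorem. Set $\phi(x)=\Xi R(x)$, so $\|\phi(x)\|_2\le1$.

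For each task and each $s'$, let $\mu(s')\in\Xi E$ represent the corresponding coordinate functional. Pairing one task's component with $g:\mathcal S\to[0,1]$ is a functional of norm at most $1$ on $E$, so $\|\sum_{s'}g(s')\mu(s')\|_2\le\sqrt d$. The last claim holds because the vectors $\phi(x)$ span $\Xi E$. ∎

For each hard family, $\Phi$ and $\Upsilon$ consist of the maps so obtained from all instances and steps.

**Lemma 4.** Consider a family of the form described in Section 5, in which the law of the source data does not depend on $\sigma$. Let $n\le C_T|Y|/(16\varepsilon^2)$. For uniformly random $\sigma$, every learner has expected suboptimality at least $(H-1)\varepsilon/4$. For online learners the same holds with $C_T$ replaced by $2$.

*Proof.* We use Assouad's method. Let $\bar a(s)\in[-1,1]$ be the mean first action of the output policy at $s$. Then
$$\mathrm{SubOpt}=\frac{(H-1)\varepsilon}{2|Y|}\sum_{s\in Y}\big(1-\sigma(s)\bar a(s)\big).$$
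Flipping $\sigma(s)$ affects only the target trajectories that start with $(s,\pm1)$. Their expected number is $2n/(C_T|Y|)$ offline and at most $n/|Y|$ online. Each contributes $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2$ to the KL divergence.

The total divergence is thus at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\mathbb E[\sigma(s)\bar a(s)]\le1/2$ for each $s$. ∎

### D.2 From Signals to MDPs

**Lemma 5.** Suppose that for every $\sigma$, each task $i$ has *signals* $v_{i,0},\dots,v_{i,d}:Y\to[-1,1]$ with the following properties.

- (a) Each state lies in at most $m$ of the sets $Y_i$.
- (b) Outside $Y_i$, the signals of task $i$ do not depend on $\sigma$.
- (c) All signals together span at most $d-1$ dimensions.
- (d) After any $m'$ tasks are deleted, $\sigma$ is a linear combination of the remaining signals with coefficients in $[-B,B]$, where $B\ge1$.

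Then there is a family as in Lemma 4 that satisfies Assumptions 1–4, with $m'$ deletions in Assumption 2, $C_S=2$ and $\alpha=2+2\varepsilon dB$. It also satisfies (1) with $\alpha_{\max}\le\alpha$ under the following further condition.

- (e) There is a set $I_0$ of at most $d$ tasks with $\sigma=\sum_{i\in I_0}v_{i,0}$, and a task $i_0\notin I_0$ with $v_{i_0,0}=0$.

*Proof.* The next states are $(t,\pm)$ for $0\le t\le d$. Put $\omega_0=1/2$ and $\omega_t=1/(2d)$ for $t\ge1$. At step 1 let
$$P_i\big((t,\pm)\mid s,a\big)=\tfrac{\omega_t}{2}\big(1\pm a\,v_{i,t}(s)\big),\qquad P^*\big((0,\pm)\mid s,a\big)=\tfrac12\big(1\pm\varepsilon a\,\sigma(s)\big).$$
At later steps all tasks have the same kernel: $(0,+)$ is absorbing, and every other state moves to $(0,-)$. The reward is $1$ at $(0,+)$ and $0$ elsewhere.

*Later steps.* The common kernel has rank two and satisfies both span conditions trivially. Each pair $((0,\pm),a)$ has probability $1/6$ in the target data and at least $1/12$ in each source dataset. No other pair is reachable in the target. So Assumptions 3 and 4 hold.

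*Rank and coverage at step 1.* The transition probabilities lie in the span of $1$ and the functions $a\,v_{i,t}(s)$. So (c) and Lemma 3 give Assumption 1. Task $i$ misses only the pairs $(s,\pm1)$ with $s\in Y_i$, so (a) gives Assumption 3. The target plays each action with probability at least $1/C_T$, which gives Assumption 4. By (b), and because source $i$ plays $0$ on $Y_i$, the source data do not depend on $\sigma$.

*Span at step 1.* For $g:\mathcal S\to[0,1]$ we have $P^*g=u_0+u_1a\sigma(s)$, with $u_0\in[0,1]$ and $|u_1|\le\varepsilon/2$. Also $P_i1=1$ and $P_i(\mathbf 1_{(t,+)}-\mathbf 1_{(t,-)})=\omega_ta\,v_{i,t}$. So (d) gives Assumption 2 with $\|g_i\|_\infty\le1+\varepsilon dB$.

Under (e), at the next states $(0,\pm)$ we have
$$P^*=2\varepsilon\sum_{i\in I_0}P_i+2(1-\varepsilon|I_0|)P_{i_0}.$$
At all other next states $P^*=0$. Lemma 3 now gives (1). ∎

### D.3 Proof of Theorem 3

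**Parameters.** Set
$$k=\min\{m,\lceil\log_2\log_2d\rceil\},\qquad\nu=m-k+1,\qquad D=\Big\lfloor\frac d{2k+5}\Big\rfloor\ge1,\qquad q_b=\lfloor D^{2^{-b}}\rfloor .$$
For $1\le b\le k$,
$$q_1\cdots q_{b-1}\,q_b^2\le D.\tag{8}$$
Let $Y=[\nu]\times[D]\times[q_1]\times\dots\times[q_k]$, with states $s=(c,j_0,j_1,\dots,j_k)$. Define the *hybrids*
$$\sigma_{i_1\dots i_b}(s)=\sigma(c,j_0,i_1,\dots,i_b,j_{b+1},\dots,j_k).$$
For $b=0$ the hybrid is $\sigma$ itself.

**Group tasks.** For $b\in[k]$ and $j\in[q_b]$, task $(b,j)$ has $Y_{(b,j)}=\{j_b=j\}$. Its signal number $0$ is $\mathbf 1[j_b=j]\,\sigma$. It has one further signal for each $(i_1,\dots,i_b)$, namely
$$\tfrac12\mathbf 1[j_b=j]\,\big(\sigma_{i_1\dots i_{b-1}}-\sigma_{i_1\dots i_b}\big).$$

**Anchor tasks.** For $c'\in[\nu]$, anchor $c'$ has $Y_{c'}=\{c\ne c'\}$. Its signal number $0$ is zero. Its other signals are:

- the *indicators* $\mathbf 1[j_0=j]$, for $j\in[D]$;
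- the *residuals* $\frac12\big(\sigma_I(s)-\sigma(c',j_0,I)\big)$, for $I\in[q_1]\times\dots\times[q_k]$;
- the *share* $(c-c')\sigma(s)/\nu$.

The shares follow the threshold-two case of Shamir's (1979) secret sharing. So far there are at most $m+d$ tasks, each with at most $d+1$ signals. Pad with zero signals, and with tasks that have only zero signals and $Y_i=\emptyset$.

**Properties (a), (b), (c) and (e).** Each state lies in the sets of $k$ group tasks and $\nu-1$ anchors, which makes $m$ tasks in all. This is (a). Outside $Y_i$, all signals of task $i$ other than the indicators vanish. This gives (b).

By (8), group $b$ has at most $q_b+D\le2D$ nonzero signals in total. The anchor signals lie in the span of the $D$ indicators, the at most $D$ functions $\sigma_I$, and the two functions $\sigma$ and $c\,\sigma$. The total dimension is at most $(2k+4)D\le d-1$, which is (c).

For $m\ge1$, property (e) holds with $I_0$ the first group and $i_0$ an anchor.

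**Property (d).** Delete any $m=k+\nu-1$ tasks. There are three cases.

*Two anchors $c'\ne c''$ survive.* The difference of their shares is $(c''-c')\sigma/\nu$. This recovers $\sigma$ with coefficients at most $\nu$.

*Some group $b$ loses no task.* Then $\sigma=\sum_j\mathbf 1[j_b=j]\sigma$.

*Neither case applies.* Then at least $\nu-1$ anchors are deleted, as is at least one task in each group. This accounts for all $m$ deletions. So exactly one anchor $c'$ survives, and exactly one task $(b,i_b)$ is deleted from each group. With $I=(i_1,\dots,i_k)$,
$$\sigma=\sum_{b=1}^k\big(\sigma_{i_1\dots i_{b-1}}-\sigma_{i_1\dots i_b}\big)+\big(\sigma_I-\sigma(c',j_0,I)\big)+\sum_{j\in[D]}\sigma(c',j,I)\,\mathbf 1[j_0=j].$$
The $b$-th difference vanishes when $j_b=i_b$. It is therefore twice a sum of signals of the surviving tasks $(b,j)$ with $j\ne i_b$. The remaining terms use only the signals of anchor $c'$.

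Thus (d) holds with $m'=m$ and $B=m+2$.

**Size of $Y$.** We have $q_b\ge\frac12D^{2^{-b}}$, $D\ge d/(4k+10)$ and $\nu\ge(m+1)/(k+1)$. Hence
$$|Y|\ge\frac{(m+1)\,d^{\,2-2^{-k}}}{2^k(k+1)(4k+10)^2}.$$
Either $k=m$, or $2^k\ge\log_2d$ and $d^{2-2^{-k}}\ge d^2/2$. So $|Y|=\Omega(4^{-k}d_{\rm eff})$, where $4^k=O(\min\{4^m,\log^2d\})$. Lemmas 4 and 5, with $H-1\ge H/2$, complete the proof. ∎

### D.4 Proof of Theorem 4

Use the construction above with $k=m$, $\nu=1$ and $D=\lfloor d/((2m+5)(m')^m)\rfloor$. The single anchor misses nothing, so we may take $m'+1$ copies of it. Give each task the additional signals obtained by multiplying its signals by the monomials
$$\prod_{b=1}^m(j_b/q_b)^{e_b},\qquad0\le e_b<m'.$$
The dimension and the number of signals grow by a factor of at most $(m')^m$. So (a), (b), (c) and (e) still hold, and $|Y|=\Omega_{m'}(d^{2-2^{-m}})$.

Delete any $m'$ tasks. A copy of the anchor survives. Let $F_b\subset[q_b]$ index the deleted tasks of group $b$. If some $F_b$ is empty, we recover $\sigma$ as before. Otherwise let $\ell_{b,i}$, for $i\in F_b$, be the Lagrange basis polynomials for the nodes $F_b$. Put $\sigma^{(0)}=\sigma$ and
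$$\sigma^{(b)}=\sum_{i_1\in F_1,\dots,i_b\in F_b}\ell_{1,i_1}(j_1)\cdots\ell_{b,i_b}(j_b)\;\sigma_{i_1\dots i_b}.$$
Since $\sum_{i\in F_b}\ell_{b,i}=1$,
$$\sigma^{(b-1)}-\sigma^{(b)}=\sum_{i_1\in F_1,\dots,i_b\in F_b}\ell_{1,i_1}(j_1)\cdots\ell_{b,i_b}(j_b)\,\big(\sigma_{i_1\dots i_{b-1}}-\sigma_{i_1\dots i_b}\big).$$
If $j_b\in F_b$, only the terms with $i_b=j_b$ remain, and their last factor is zero. The difference is thus supported on $\{j_b\notin F_b\}$, and it is a combination of the surviving signals of group $b$. Each $\sigma_{i_1\dots i_m}$ depends only on $j_0$, so $\sigma^{(m)}$ is a combination of anchor signals. Adding $\sigma^{(m)}$ and the $m$ differences recovers $\sigma$.

Each sum has at most $2^{m'}$ terms. Each product of Lagrange polynomials has at most $m'$ linear factors. In the variable $j_b/q_b$, the absolute coefficients of each factor sum to at most $2q_b\le d$. Hence (d) holds with $B=2(2d)^{m'}$. Lemmas 4 and 5 complete the proof. ∎

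### D.5 Proof of Corollary 2

For $m=1$ we have $|Y|=\Omega(d^{3/2})$, so $d'+1\le|Y|/2$ when $c_0$ is small enough. Draw $\sigma$ uniformly. It is independent of the source data, and hence of $\psi$.

Let $E\subset\mathbb R^Y$ be spanned by the constant function and the coordinates of $\psi(\cdot,1)$. Since $\mathbb E[\sigma\sigma^\top]=I$, we have $\mathbb E\,\mathrm{dist}_2(\sigma,E)^2\ge|Y|/2$.

In the error, keep only the action $1$ and the next state $(0,+)$. There $\rho_1(s,1)=1/(6|Y|)$ and $P^*_1=\frac12+\frac14\sigma(s)$. The expected error is therefore at least
$$\frac1{6|Y|}\cdot\frac1{16}\cdot\frac{|Y|}2=\frac1{192}.$$
Some instance attains at least this average. ∎
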